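\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\D}{\mathbb D}
\newcommand{\Lie}{\mathcal L}
\newcommand{\Zs}{\mathcal Z}
\newcommand{\id}{\mathrm{id}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{\bf Non-local Convergence of Polyflow Approximations\\ of Analytic Systems, and Its Worst-Case Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polyflow approximation replaces a nonlinear differential equation on $\R^n$ by a linear one of order $N$, initialized with Lie derivatives of the state. Jungers and Tabuada constructed stable approximations that converge within the Taylor radius. They conjectured that convergence for all positive times can be achieved near an asymptotically stable equilibrium. We prove this for real analytic systems, with explicit coefficients that do not depend on the system. The convergence is uniform in $t\geq0$ on every compact subset of the basin of attraction. For $C^\infty$ systems the conjecture is false.

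We then determine the rate. If the system is analytic and its Jacobian at the equilibrium is Hurwitz, suitable coefficients give a uniform error $O(\exp(-cN^\kappa))$. The exponent $\kappa$ is an explicit function of $n$ and of the angle of the sector containing the spectrum. For almost every Hurwitz matrix, we exhibit an analytic system with this Jacobian on which no choice of coefficients has a better exponent.
\end{abstract}

\section{Introduction}

Linear models of nonlinear dynamics give access to the tools of linear systems theory. For questions of stability or infinite-horizon control, such a model should be accurate on a large set of initial conditions and for all future times. It should also have moderate dimension.

We study these requirements for the scheme of Jungers and Tabuada \cite{JT}. Let $\psi(x,t)$ be the solution, starting from $x\in\R^n$, of
\begin{equation}\label{ode}
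\dot x=f(x).
\end{equation}
The scheme approximates $\psi(x,\cdot)$ by the solution $\pi_N(x,\cdot)$ of a linear equation
\begin{equation}\label{lin}
y^{(N)}=\Lambda_0y+\Lambda_1\dot y+\dots+\Lambda_{N-1}y^{(N-1)}
\end{equation}
whose derivatives of order less than $N$ at $t=0$ are those of $\psi(x,\cdot)$. The main theorem of \cite{JT} (Theorem 3 there) provides asymptotically stable equations \eqref{lin} such that $\pi_N(x,t)\to\psi(x,t)$ for $|t|<R(x)$, the radius of convergence of the Taylor series. Conjecture 1 of \cite{JT} asks for pointwise convergence at every $t\geq 0$, for $x$ in some neighborhood of an asymptotically stable equilibrium.

For real analytic $f$ we obtain three results. Theorem \ref{thm-conv} replaces $R(x)$ by the distance from $0$ to the nearest \emph{real} blow-up time. With a second choice of coefficients, it proves the conjecture, uniformly in time and on all compact subsets of the basin. Theorem \ref{thm-upper} gives, when the Jacobian at the equilibrium is Hurwitz with eigenvalues $\lambda_j$, the uniform error bound
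\begin{equation}\label{kappa}
C\exp(-cN^{\kappa}),\qquad \kappa=\frac{n(\pi-2\theta)}{2n(\pi-\theta)-\pi},\qquad \theta=\max_j|\arg(-\lambda_j)|.
\end{equation}
Theorem \ref{thm-lower} shows that, for almost every Hurwitz Jacobian, $\kappa$ is optimal in the worst case over $f$. Example \ref{ex-smooth} shows that the conjecture fails if $f$ is only $C^\infty$.

\subsection{Related work}

Polyflow approximations have been applied to predictive control in \cite{WJ}. Linear models built on higher derivatives are also studied in \cite{MCTM}, with finite-horizon error bounds of Taylor type. We know of no earlier resolution of the conjecture of \cite{JT}, and of no time-uniform rate for this scheme.

More is known about Carleman linearization, which uses monomials in place of Lie derivatives; see \cite{FP,AZSM,Jen,BC}. The all-time bounds in this line of work rest on stability and smallness assumptions, and are geometric in the truncation degree. In terms of the number $d$ of lifted variables they read $\exp(-cd^{1/n})$. Conformal maps are used in \cite{Zhu} to remove the long-time divergence of Carleman expansions for several model equations.

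Summing a Taylor series beyond its disc of convergence is a classical subject \cite{Hardy}, and the use of $\tanh$ as a change of time goes back to Poincar\'e \cite{Poi}. The additional constraint here is that each approximant must solve a stable equation \eqref{lin}, whose order equals the number of derivatives used. The ingredients of Theorem \ref{thm-conv} are classical too. Our forward construction is an expansion in powers of $1-e^{-\omega t}$, akin to the simplest quasipower series of Badalyan \cite{Bad}. The two-sided one applies Meixner--Pollaczek polynomials to $d/dt$, as in the theories of chromatic derivatives \cite{Ign} and of skew-symmetric differentiation matrices \cite{IW}. We also borrow the exponential weights of Davies \cite{Dav} and the contour of Flajolet and Odlyzko \cite{FO}.

Our main contribution is the pair of Theorems \ref{thm-upper} and \ref{thm-lower}. Obtaining stretched-exponential rates from graded real nodes is an idea familiar since Newman \cite{New}. The lower bound rests on an inequality for polynomials controlled on a discrete set, in the spirit of Coppersmith and Rivlin \cite{CR}.

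\section{Lie derivatives and polyflow approximations}

We write $\Lie g=\frac{\partial g}{\partial x}f$ for the Lie derivative, taken componentwise, $\id$ for the identity map, and $\partial=d/dt$. For every polynomial $p$,
\[
p(\partial)\psi(x,t)=(p(\Lie)\id)(\psi(x,t)).
\]
The norm $|\cdot|$ is Euclidean, except that $|k|=\sum_j|k_j|$ for integer vectors. We let $\N=\{0,1,\dots\}$, denote closed discs by $\D(z,r)$, and write $[w^j]F$ for the $j$th Taylor coefficient of $F$ at $0$. A polynomial or a matrix is \emph{Hurwitz} if its roots or eigenvalues have negative real parts. The letters $C,c$ denote positive constants that may change from line to line. They never depend on the orders $N,M$ or on a multi-index $k$.

\begin{defi}[Polyflow approximation \cite{JT}]\label{def-pf}
Let $\Lambda_0,\dots,\Lambda_{N-1}\in\R^{n\times n}$ be independent of $x$. The associated \emph{$N$-polyflow approximation} $\pi_N(x,\cdot)$ is the solution of \eqref{lin} with $y^{(i)}(0)=\Lie^i\id(x)$ for $0\leq i<N$. It is \emph{stable} if \eqref{lin} is asymptotically stable. It is \emph{generated by} a real polynomial $p$ of degree $N$ if \eqref{lin} is the equation $p(\partial)y=0$.
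\end{defi}

These are the initial conditions of the main theorem and the conjecture of \cite{JT}. By linearity, every $N$-polyflow approximation has the form
\begin{equation}\label{span}
\pi_N(x,t)=\sum_{i=0}^{N-1}B_i(t)\,\Lie^i\id(x),\qquad B_i:\R\to\R^{n\times n}\text{ continuous}.
\end{equation}

Except in Example \ref{ex-smooth}, $f$ is real analytic on $\R^n$. Let $]-T_-(x),T_+(x)[$ be the maximal interval of existence of $\psi(x,\cdot)$, and let $T(x)=\min\{T_-(x),T_+(x)\}$. By the identity theorem, the sum of the Taylor series solves \eqref{ode} on $]-R(x),R(x)[$. Hence $R(x)\leq T(x)$.

We shall use two standard facts. First, for each compact $X\subset\R^n$ there is $a>0$ such that the flow is holomorphic and bounded near $X\times\D(0,4a)$. So a trajectory that stays in $X$ during an interval extends holomorphically to the complex $4a$-neighborhood of that interval, with a bound depending only on $X$.

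Second, let $0$ be an asymptotically stable equilibrium and $K$ a compact subset of its basin. Then $\psi(x,t)\to0$ uniformly on $K$, and the closure of the forward orbit of $K$ is again a compact subset of the basin. When proving upper bounds we may thus assume that $K$ is forward invariant. The functions $\psi(x,\cdot)$, $x\in K$, are then holomorphic and uniformly bounded on the $a$-neighborhood of
\[
S=\{t\in\C:\ \Re t\geq-a,\ |\Im t|\leq a\}.
\]
Since the complex flow is continuous and fixes $0$,
\begin{equation}\label{tail}
\Delta(s):=\sup\{|\psi(x,t)|:\ x\in K,\ t\in S,\ \Re t\geq s\}\longrightarrow0\qquad(s\to\infty).
\end{equation}

\section{The technique: choosing the eigenvalues}

The proof in \cite{JT} puts all eigenvalues of \eqref{lin} at one point close to $0$. We spread them over a range of length at least proportional to $N$. For $\omega>0$, define polynomials $P_j$ and $\Pi_{M,N}$ by
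\[
\sum_{j\geq0}P_j(z)w^j=\frac{\exp(z\artanh(w)/\omega)}{\sqrt{1-w^2}},\qquad
\Pi_{M,N}(z)=\prod_{j=M+1}^N\Big(1+\frac z{j\omega}\Big).
\]
Up to a rotation and a scaling of $z$, the $P_j$ are Meixner--Pollaczek polynomials, and $\deg P_j=j$.

\begin{defi}[Universal strategies]\label{def-univ}
Let $N\geq2$ and $\omega=\sqrt{\log N}$. The \emph{two-sided approximation} is generated by $P_N(z+1)$. The \emph{forward approximation} is generated by $\Pi_{0,N}$; its eigenvalues are $-\omega,-2\omega,\dots,-N\omega$.
\end{defi}

The third strategy uses the spectrum $\lambda=(\lambda_1,\dots,\lambda_n)$ of a Hurwitz Jacobian. With $\theta\in[0,\pi/2[$ as in \eqref{kappa}, put
\[
\alpha=\frac{\pi}{2(\pi-\theta)}\in[\tfrac12,1[,\qquad \beta=\frac{1+\alpha}2,\qquad\sigma=\min_j|\Re\lambda_j|,
\qquad\text{so that}\quad\kappa=\frac{n(1-\alpha)}{n-\alpha}\leq1.
\]
For $k\in\N^n\setminus\{0\}$ we have $\sigma|k|\leq|k\cdot\lambda|\leq C|k|$ and $|\arg(-k\cdot\lambda)|\leq\theta$. Given an integer $M\geq1$ and $\gamma\in[\frac12,1[$, let
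\[
\Phi_\gamma(z)=\prod_{j=1}^M\Big(1+\frac z{\mu_{\gamma,j}}\Big),\qquad \mu_{\gamma,j}=M(j/M)^{1/\gamma}.
\]

\begin{defi}[Adapted strategy]\label{def-adapt}
Let $r\geq1$ be an integer such that the number $m$ of $k\in\N^n$ with $1\leq|k|\leq r$ is at most $M$. Set
\[
p_{M,r}(z)=\prod_{1\leq|k|\leq r}\Big(1-\frac z{k\cdot\lambda}\Big)\ \prod_{j=m+1}^M\Big(1+\frac z{\mu_{\alpha,j}}\Big)\ \Phi_\beta(z).
\]
This is a real Hurwitz polynomial of degree $2M$. For an integer $\ell\geq2$ and $\omega>0$, the \emph{adapted approximation} is generated by $\Pi_{M,\ell M}\,p_{M,r}$.
\end{defi}

Near the equilibrium, trajectories are built from the modes $e^{tk\cdot\lambda}$. The first product in $p_{M,r}$ cancels the slow modes, and the other two are small on the remaining ones. The operator $\Pi_{M,\ell M}(\partial)$ acts approximately as a time shift by $\omega^{-1}\log\ell$, which carries the estimate to the rest of the basin.

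\section{Theoretical results}

We state the three theorems first, and then prove each of them after the propositions it needs.

\subsection{Main results}

\begin{thm}\label{thm-conv}
The approximations of Definition \ref{def-univ} are stable. For every $n$ and every real analytic $f:\R^n\to\R^n$:
\begin{enumerate}
\item[(a)] The two-sided approximations converge to $\psi$ locally uniformly on $\{(x,t):|t|<T(x)\}$.
\item[(b)] The forward approximations converge to $\psi$ locally uniformly on $\{(x,t):0\leq t<T_+(x)\}$.
\item[(c)] If $0$ is an asymptotically stable equilibrium and $K$ is a compact subset of its basin, the forward approximations converge to $\psi$ uniformly on $K\times[0,\infty[$.
\end{enumerate}
\end{thm}

Since $R\leq T$, part (a) contains the main theorem of \cite{JT} for analytic $f$. Part (c) proves the conjecture for analytic $f$, and does not require exponential stability.

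\begin{thm}\label{thm-upper}
Let $f$ be real analytic, with $f(0)=0$ and Hurwitz Jacobian at $0$. Let $K$ be a compact subset of the basin of $0$. There are $C,c>0$ and, for every $N\geq1$, a stable $N$-polyflow approximation such that
\[
\sup_{x\in K,\ t\geq0}|\psi(x,t)-\pi_N(x,t)|\leq C\exp(-cN^\kappa).
\]
\end{thm}

Resonances and Jordan blocks are allowed here. For the converse we assume that, for some $C$,
\begin{equation}\label{dio}
|k\cdot\lambda|\geq e^{-C|k|}\qquad\text{for all }k\in\mathbb Z^n\setminus\{0\}.
\end{equation}

\begin{thm}\label{thm-lower}
Condition \eqref{dio} holds for the spectrum of Lebesgue-almost every $J\in\R^{n\times n}$. Let $J$ be Hurwitz and satisfy \eqref{dio}. There is a real analytic $f$, rational if $n\geq2$, for which $0$ is a globally asymptotically stable equilibrium with Jacobian $J$, and the following holds. For every neighborhood $K$ of $0$ there is $C$ such that, for all $N\geq1$, every function of the form \eqref{span} satisfies
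\[
\sup_{x\in K,\ t\geq0}|\psi(x,t)-\pi_N(x,t)|\geq\exp(-CN^\kappa).
\]
\end{thm}

The lower bound thus covers arbitrary matrices $\Lambda_i$, stable or not.

\subsection{Convergence beyond the Taylor radius}

We express the error through the residual $p(\partial)\psi$, and the residual through a Cauchy integral. For a Hurwitz polynomial with roots $z_j$, put $\Gamma(p)=\prod_j|z_j|/|\Re z_j|$. Real roots contribute a factor $1$.

\begin{prop}\label{prop-res}
Let $\pi_N$ be generated by a Hurwitz polynomial $p$ with $p(0)=1$, and let $G$ have Laplace transform $1/p$. For $0\leq t<T_+(x)$,
\begin{equation}\label{duhamel}
\psi(x,t)-\pi_N(x,t)=\int_0^tG(t-s)\,p(\partial)\psi(x,s)\,ds.
\end{equation}
If $K$ is compact and forward invariant, then $\sup_{K\times[0,\infty[}|\psi-\pi_N|\leq\Gamma(p)\sup_K|p(\Lie)\id|$.
\end{prop}
\begin{proof}
The difference $\psi-\pi_N$ solves $p(\partial)y=p(\partial)\psi$ with zero initial data, which gives \eqref{duhamel}. Since $G$ is the convolution of the functions $-z_je^{z_jt}$ on $[0,\infty[$, we have $\int_0^\infty|G|\leq\Gamma(p)$.
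\end{proof}

\begin{prop}\label{prop-coef}
Let $u$ be holomorphic near $s$, and let $\tau(w)=-\omega^{-1}\log(1-w)$. Then
\begin{align}
P_N(\partial)u(s)&=[w^N]\,\frac{u(s+\artanh(w)/\omega)}{\sqrt{1-w^2}},\label{coefP}\\
\Pi_{M,N}(\partial)u(s)&=\binom NM^{-1}[w^{N-M}]\,\frac{u(s+\tau(w))}{(1-w)^{M+1}}.\label{coefPi}
\end{align}
\end{prop}
\begin{proof}
Each side is a fixed finite linear combination of derivatives of $u$ at $s$, so it suffices to take $u(t)=e^{zt}$. Then \eqref{coefP} is the definition of $P_N$, and \eqref{coefPi} is the binomial expansion of $(1-w)^{-M-1-z/\omega}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-conv}]
(a) Differentiating the generating function in $w$ gives $zP_j=\omega(j+1)P_{j+1}-\omega jP_{j-1}$. Thus $\mathbf P=(P_0,\dots,P_{N-1})^\top$ satisfies
\begin{equation}\label{rec}
z\mathbf P=A\mathbf P+\omega NP_N\,e_{N-1},
\end{equation}
where $e_0,\dots,e_{N-1}$ is the standard basis and the nonzero entries of $A$ are $A_{j,j+1}=-A_{j+1,j}=\omega(j+1)$. Every root of $P_N$ is an eigenvalue of the skew-symmetric matrix $A$. So the roots of $P_N(z+1)$ have real part $-1$, which proves stability.

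Fix $x_0$ and $0<t_1<T(x_0)$. Choose $\delta>0$ and a compact neighborhood of $x_0$ whose trajectories exist on $I=[-t_1-2\delta,t_1+2\delta]$. For $x$ in this neighborhood put $u=e^t\psi$ and $E=e^t(\psi-\pi_N)$. Then $P_N(\partial)E=P_N(\partial)u$, and $\mathbf P(\partial)E$ vanishes at $0$. By \eqref{rec} and variation of constants,
\begin{equation}\label{errP}
E(t)=\omega N\int_0^t\big(e^{(t-s)A}\big)_{0,N-1}\,P_N(\partial)u(s)\,ds.
\end{equation}

To bound the kernel, let $y(t)=e^{-tA}e_0$ and $w(t)=\tanh(\omega(t+\delta))$ for $t\geq0$. Put $\tilde y_j=w^{-j}y_j$ and $V=\sum_j\tilde y_j^2$. Since $\dot w/w=\omega(w^{-1}-w)>0$,
\[
\dot V=\frac{\dot w}w\Big(2\sum_{j=0}^{N-2}(j+1)\tilde y_j\tilde y_{j+1}-2\sum_{j=0}^{N-1}j\tilde y_j^2\Big)\leq\frac{\dot w}wV.
\]
Hence $V\leq w(t)/w(0)\leq4$ for large $N$, and $|(e^{tA})_{0,N-1}|=|y_{N-1}(t)|\leq2w(t)^{N-1}$.

For $0\leq s\leq t\leq t_1$ let $w_i=\tanh(\omega(t-s+i\delta))$, $i=1,2$. If $|w|\leq w_2$, then $s+\artanh(w)/\omega$ lies within $\pi/(4\omega)$ of $I$. For large $N$, $u$ is holomorphic and uniformly bounded there. Cauchy's estimate in \eqref{coefP} gives $|P_N(\partial)u(s)|\leq e^{C\omega}w_2^{-N}$. Moreover $w_2\geq1/2$ and $w_1/w_2\leq1-(w_2-w_1)\leq1-e^{-C\omega}$. So \eqref{errP} is bounded by
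\begin{equation}\label{localbound}
Ne^{C\omega}\exp\big(-(N-1)e^{-C\omega}\big),
\end{equation}
which tends to $0$ because $e^{C\omega}=N^{o(1)}$. Since $P_N(-z)=(-1)^NP_N(z)$, the same argument applies to $u(-t)$ and $E(-t)$.

(b) Stability is clear. For $p=\Pi_{0,N}$ the beta integral gives $G(t)=N\omega e^{-\omega t}(1-e^{-\omega t})^{N-1}$. Fix $0<t_1<T_+(x_0)$, and choose $\delta>0$ and a compact neighborhood of $x_0$ whose trajectories exist on $I=[0,t_1+\delta]$. For $0\leq s\leq t\leq t_1$ put $w_1=1-e^{-\omega(t-s)}$ and $w_2=1-e^{-\omega(t-s+\delta)}$. If $|w|\leq w_2$, then $s+\tau(w)$ lies within $\pi/\omega$ of $I$. For large $N$, \eqref{coefPi} therefore gives $|p(\partial)\psi(x,s)|\leq e^{C\omega}w_2^{-N}$. Also $0\leq G(t-s)\leq N\omega w_1^{N-1}$, $w_2\geq1/2$ and $w_2-w_1\geq e^{-C\omega}$. Hence \eqref{duhamel} is again bounded by \eqref{localbound}.

(c) Take $K$ forward invariant and $N$ so large that $\omega\geq\pi/a$. Then $\tau$ maps $\D(0,2)\setminus[1,2]$ into $S$. By \eqref{coefPi}, for $x\in K$,
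\[
p(\Lie)\id(x)=\frac1{2\pi i}\oint\frac{\psi(x,\tau(w))}{(1-w)w^{N+1}}\,dw.
\]
We take the contour formed by the circle $|w|=2$, both sides of the segment $[1+1/N,2]$, and the circle $|w-1|=1/N$. The integral of $|1-w|^{-1}|w|^{-N-1}|dw|$ is at most $16\pi$ on the small circle, and at most $N\int_1^\infty w^{-N-1}dw=1$ on each side of the segment. On the part of the contour where $|1-w|>N^{-1/2}$ it is at most $C\sqrt N\,2^{-\sqrt N}$. On the other part, $\Re\tau(w)\geq(\log N)/(2\omega)=\omega/2$. As $\Gamma(p)=1$, Proposition \ref{prop-res} and \eqref{tail} yield
\[
\sup_{K\times[0,\infty[}|\psi-\pi_N|\leq C\Delta(\omega/2)+C\sqrt N\,2^{-\sqrt N}\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{The upper bound}

We estimate the products $\Phi_\gamma$, then the residual near the equilibrium, and finally the residual on $K$.

\begin{prop}\label{prop-prod}
Let $\gamma\in[\frac12,1[$ and $h_\gamma(\varphi)=\pi\cos(\gamma(\pi-|\varphi|))/\sin(\pi\gamma)$. For $z=-|z|e^{i\varphi}\neq0$ with $|\varphi|<\pi/2$,
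\[
\log|\Phi_\gamma(z)|\leq h_\gamma(\varphi)M^{1-\gamma}|z|^\gamma+C|z|+\log(M+1)+2,
\]
where $C$ depends only on $\gamma$.
\end{prop}
\begin{proof}
Let $\nu=M^{1-\gamma}|z|^\gamma$ and $F(y)=\log|1-e^{i\varphi}(\nu/y)^{1/\gamma}|$, so that the left side is $\sum_{j=1}^MF(j)$. The classical integral
\[
\int_0^\infty\log|1+\zeta y^{-1/\gamma}|\,dy=\frac{\pi\Re\zeta^\gamma}{\sin(\pi\gamma)}\qquad(|\arg\zeta|\leq\pi)
\]
gives $\int_0^\infty F=h_\gamma(\varphi)\nu$. The function $F$ decreases up to some point $y_0$ and increases afterwards. Bound $F(j)$ by $\int_{j-1}^jF$ if $j\leq y_0$, and by $\int_j^{j+1}F$ otherwise. For some unit interval $I\subset[0,M+1]$, this gives
\[
\sum_{j=1}^MF(j)\leq h_\gamma(\varphi)\nu-\int_IF-\int_{M+1}^\infty F.
\]
Now $F(y)\geq\log|1-(\nu/y)^{1/\gamma}|\geq\log|y-\nu|-\log y$. The last bound gives $-\int_IF\leq\log(M+1)+2$. With $\log^-=\max\{0,-\log\}$, the first gives
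\[
-\int_{M+1}^\infty F\leq\nu\int_{M/\nu}^\infty\log^-|1-y^{-1/\gamma}|\,dy\leq C\nu(M/\nu)^{1-1/\gamma}=C|z|.\qedhere
\]
\end{proof}

By the choice of $\alpha$ and $\beta$, we have $h_\alpha\leq0$ and $h_\beta<0$ on $[-\theta,\theta]$.

\begin{prop}\label{prop-local}
Under the assumptions of Theorem \ref{thm-upper}, there are a ball $U\subset\C^n$ centered at $0$ and $c_0>0$ with the following property. For all large $M$, and $r=\lfloor c_0M^{\kappa/n}\rfloor$, the polynomial $p=p_{M,r}$ satisfies
\[
\Gamma(p)\sup_U|p(\Lie)\id|\leq e^{-cM^\kappa},\qquad\Gamma(p)\max_{|z|=M}|p(z)|\leq e^{CM}.
\]
\end{prop}
\begin{proof}
\emph{Step 1: normal form.} We use the Poincar\'e--Dulac theorem \cite[Ch.~5]{Arn}. Since the convex hull of the spectrum does not contain $0$, a local biholomorphism $x=H(\xi)$ with $H(0)=0$ transforms \eqref{ode} into $\dot\xi_j=\lambda_j\xi_j+\mathcal N_j(\xi)$. Here the linear part is in lower triangular Jordan form, and $\mathcal N_j$ is a finite combination of monomials $\xi^k$ with $k\cdot\lambda=\lambda_j$.

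If the eigenvalues are ordered by increasing $|\Re\lambda_j|$, then $\mathcal N_j$ depends only on $\xi_1,\dots,\xi_{j-1}$. The solution starting at $\xi$ has components $e^{\lambda_jt}Q_j(\xi,t)$, where $\partial Q=\mathcal N(Q)$. Successive integration shows that the $Q_j$ are polynomials in $(\xi,t)$, say of degree at most $d$, which vanish at $\xi=0$. Hence, for $|\xi|\leq1$, $t\in\C$ and $0<\eta\leq1$,
\begin{equation}\label{Qbound}
|Q_j(\xi,t)|\leq C|\xi|(1+|t|)^d\leq C|\xi|\,\eta^{-d}e^{d\eta|t|}.
\end{equation}
Write $H(\xi)=\sum_{|k|\geq1}H_k\xi^k$, with $|H_k|\leq C^{|k|}$. On a neighborhood of $0$ that does not depend on $p$, termwise differentiation gives
\begin{equation}\label{modes}
(p(\Lie)\id)(H(\xi))=\sum_kH_kw_k(\xi),\qquad w_k(\xi)=p(\partial)\big[e^{tk\cdot\lambda}Q(\xi,t)^k\big]_{t=0}.
\end{equation}
Each $w_k$ is a polynomial of degree at most $d|k|$.

\emph{Step 2: choice of $c_0$.} Let $c_1=\sigma/(2d)$ and $|z|\geq c_1r$. The number of $k$ with $|k|=j$ is nondecreasing in $j$. So the mean of $\log(r/|k|)$ over $1\leq|k|\leq r$ is at most $r^{-1}\sum_{j\leq r}\log(r/j)\leq1$, and
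\[
\prod_{1\leq|k|\leq r}\Big|1-\frac z{k\cdot\lambda}\Big|\leq\prod_{1\leq|k|\leq r}\Big(\frac1{c_1}+\frac1\sigma\Big)\frac{|z|}{|k|}\leq\Big(\frac{C_1|z|}r\Big)^m,\qquad C_1=\frac e{c_1}+\frac e\sigma.
\]
From $m\leq(2r)^n$ and $r^{n-\alpha}\leq c_0^{n-\alpha}M^{1-\alpha}$ we get $\mu_{\alpha,m}\leq\epsilon r$, where $\epsilon=(2^nc_0^{n-\alpha})^{1/\alpha}$. Fix $c_0$ so small that $m\leq M$, $c_1r\leq M$, $2\epsilon\leq c_1$ and $2C_1\epsilon\leq e^{-1}\cos\theta$. Then $|1+z/\mu_{\alpha,j}|\geq|z|/(2\epsilon r)$ for $j\leq m$. Since $\Gamma(p)\leq(\cos\theta)^{-m}$,
\begin{equation}\label{swap}
\Gamma(p)|p(z)|\leq e^{-m}|\Phi_\alpha(z)\Phi_\beta(z)|\qquad(|z|\geq c_1r).
\end{equation}
On $|z|=M$ we have $|\Phi_\gamma|\leq\prod_{j\leq M}2(M/j)^2\leq(2e^2)^M$. This proves the second assertion.

\emph{Step 3: the fast modes.} Let $|k|>r/d$ and $\eta=\eta_0\min\{1,|k|/M\}$, where $\eta_0\in\,]0,1]$ is a small constant. By \eqref{Qbound} and Cauchy's estimate, the $j$th time derivative of $Q^k$ at $t=0$ is at most $(C|\xi|\eta^{-d})^{|k|}(ed\eta|k|)^j$ in modulus. By Leibniz's rule, $w_k=\sum_j\frac1{j!}p^{(j)}(k\cdot\lambda)\,\partial^jQ^k|_{t=0}$. Cauchy's estimate for $p$ on $\D_k=\D(k\cdot\lambda,2ed\eta|k|)$ then gives
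\begin{equation}\label{wk}
|w_k(\xi)|\leq2\,(C|\xi|\eta^{-d})^{|k|}\max_{\D_k}|p|.
\end{equation}
If $\eta_0$ is small, each $z=-|z|e^{i\varphi}\in\D_k$ satisfies $c_1r\leq\sigma|k|/2\leq|z|\leq C|k|$ and $|\varphi|\leq\theta+C\eta<\pi/2$. It follows, again for small $\eta_0$, that $h_\alpha(\varphi)\leq C\eta$ and $h_\beta(\varphi)\leq-c$. Since $\eta M^{1-\alpha}|k|^\alpha\leq|k|$, Proposition \ref{prop-prod} yields a constant $c_2>0$ with
\[
\log|\Phi_\alpha\Phi_\beta|\leq-c_2|k|(M/|k|)^{1-\beta}+C|k|+2\log(M+1)\qquad\text{on }\D_k.
\]
On the other hand, $d\log(1/\eta)\leq C+c_2(M/|k|)^{1-\beta}$. Combining these with \eqref{swap} and \eqref{wk},
\[
\Gamma(p)|w_k(\xi)|\leq M^2e^{-m}(C|\xi|)^{|k|}.
\]
So there is $\rho>0$, independent of $M$, such that $Y=\sum_{|k|>r/d}H_kw_k$ is holomorphic and satisfies $\Gamma(p)|Y|\leq M^2e^{-m}$ for $|\xi|\leq2\rho$.

\emph{Step 4: the slow modes.} The operator $\Lie$ acts on germs vanishing at $0$, modulo those that are $O(|x|^{r+1})$. On this quotient it is block triangular with respect to the degree, and its eigenvalues, with multiplicity, are the $k\cdot\lambda$ with $1\leq|k|\leq r$. By the Cayley--Hamilton theorem, $p(\Lie)\id=O(|x|^{r+1})$.

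The terms of \eqref{modes} omitted from $Y$ have degree at most $r$. Hence $(p(\Lie)\id)\circ H$ is the sum of the homogeneous parts of $Y$ of degree greater than $r$. On $|\xi|\leq\rho$, the part of degree $j$ is at most $2^{-j}\sup_{|\xi|\leq2\rho}|Y|$. Thus $\Gamma(p)|p(\Lie)\id|\leq M^2e^{-m}$ on a fixed ball $U\subset H(\{|\xi|<\rho\})$. Finally, $m\geq cr^n\geq cM^\kappa$ for large $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
Take $K$ forward invariant, $p$ as in Proposition \ref{prop-local}, $x\in K$, and $u=p(\partial)\psi(x,\cdot)$. The $j$th coefficient of $\Gamma(p)p$ is at most $e^{CM}M^{-j}$ in modulus. For $j\leq2M$, we have $|\partial^j\psi|\leq Cj!\,a^{-j}\leq C(2M/a)^j$ on $S$. By \eqref{tail}, there is $t_*$ such that $\psi(x,t)\in U$ whenever $x\in K$, $t\in S$ and $\Re t\geq t_*$. Therefore, for some constant $C_*>0$,
\begin{equation}\label{twobounds}
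\Gamma(p)|u|\leq e^{C_*M}\ \text{ on }S,\qquad\Gamma(p)|u|\leq e^{-cM^\kappa}\ \text{ on }S\cap\{\Re t\geq t_*\}.
\end{equation}

Let $\omega=\pi/a$, so that $\tau$ maps the open unit disc into $S$. Fix an integer $\ell\geq\max\{2,e^{\omega t_*+C_*+1}\}$. The binomial distribution with parameters $\ell M$ and $1/\ell$ has its mode at $M$, so
\[
\binom{\ell M}M\ell^{-M}(1-1/\ell)^{(\ell-1)M}\geq\frac1{\ell M+1}.
\]
Cauchy's estimate in \eqref{coefPi} now gives
\[
|\Pi_{M,\ell M}(\partial)u(0)|\leq\ell(\ell M+1)\max_{|w|=1-1/\ell}\frac{|u(\tau(w))|}{(\ell|1-w|)^{M+1}}.
\]
On this circle $\ell|1-w|\geq1$. Where $\Re\tau(w)\geq t_*$, we use the second bound in \eqref{twobounds}. Elsewhere $\ell|1-w|\geq\ell e^{-\omega t_*}\geq e^{C_*+1}$, and we use the first. So $\tilde p=\Pi_{M,\ell M}\,p$, which has degree $(\ell+1)M$ and $\Gamma(\tilde p)=\Gamma(p)$, satisfies
\[
\Gamma(\tilde p)\sup_K|\tilde p(\Lie)\id|\leq CM\max\{e^{-cM^\kappa},e^{-M}\}.
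\]

For large $N$, take $M=\lfloor N/(\ell+1)\rfloor$ and multiply $\tilde p$ by $(1+\delta z)^{N-(\ell+1)M}$. This does not change $\Gamma$, and for small $\delta>0$ the last bound persists with $2C$ in place of $C$. Proposition \ref{prop-res} gives the result. For the finitely many remaining $N$, use $(1+z)^N$ and enlarge $C$.
\end{proof}

\subsection{The lower bound}

An accurate approximation will produce a polynomial that equals $1$ at $z=1$ and is small on
\[
\Zs=\{k\cdot\lambda:\ k\in\N^n,\ |k|\geq2\}.
\]
We first pass from bounds on $\Zs$ to bounds on nearby discs, and then apply the maximum principle. Throughout this subsection $J$ is Hurwitz and satisfies \eqref{dio}. Rescaling time preserves \eqref{span}, \eqref{dio} and $\kappa$, so we assume $\sum_j|\lambda_j|\leq1$.

\begin{prop}\label{prop-disc}
There are $C$ and $\eta\in\,]0,\frac12[$, depending only on $\lambda$, with the following property. Let $P$ be a complex polynomial, $z_0\in\Zs$, and let $b$ and $1\leq\ell\leq r$ be real numbers. Suppose that $\log|P|\leq b$ on $\Zs\cap\D(z_0,r)$ and $\log|P|\leq b+\ell^n$ on $\D(z_0,r)$. Then
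\[
\log|P|\leq b+C+C(\ell/r)^\eta\ell^n\qquad\text{on }\D(z_0,\ell).
\]
\end{prop}
\begin{proof}
We claim that there are constants $C_2\geq1$ and $q>4$ such that, whenever $1\leq l\leq\delta\leq r$,
\begin{equation}\label{halve}
\log|P|\leq b+C_2(2l)^n\text{ on }\D(z_0,q\delta)\quad\Longrightarrow\quad\log|P|\leq b+C_2l^n\text{ on }\D(z_0,\delta).
\end{equation}
Let $L=\lfloor l\rfloor$, $s=\lfloor\delta/L\rfloor$ and $\nu=L^n$. The $\nu$ nodes $\zeta_k=z_0+s\,k\cdot\lambda$, $k\in\{0,\dots,L-1\}^n$, are distinct by \eqref{dio} and lie in $\Zs\cap\D(z_0,\delta)$.

Fix $k$, and split the indices $k'$ into $L^{n-1}$ rows along which only $k_1'$ varies. In each row the numbers $(k'-k)\cdot\lambda$ form an arithmetic progression with step $\lambda_1$. Their $(j+1)$th smallest modulus is thus at least $j|\lambda_1|/2$. By \eqref{dio}, the smallest is at least $e^{-CL}$, unless it corresponds to $k'=k$. So the nonzero moduli in a row have product at least $L^Le^{-CL}$. Since $sL\geq\delta/2$,
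\[
\prod_{k'\neq k}|\zeta_k-\zeta_{k'}|\geq(\delta/2)^{\nu-1}e^{-C\nu}.
\]
The Lagrange interpolant $\tilde P$ of $P$ at these nodes therefore satisfies $|\tilde P|\leq e^{b+(C_2-1)\nu}$ on $\D(z_0,\delta)$, for some $C_2\geq1$ depending only on $\lambda$. Put $q=1+4\exp(4^nC_2)$, and note that $(2l)^n\leq4^n\nu$. Under the hypothesis of \eqref{halve}, Hermite's remainder formula on the circle of radius $q\delta$ gives
\[
|P-\tilde P|\leq\frac q{q-1}\Big(\frac2{q-1}\Big)^\nu e^{b+4^nC_2\nu}\leq e^b\qquad\text{on }\D(z_0,\delta).
\]
Adding the two bounds proves \eqref{halve}.

Let $j_*\geq0$ be the largest integer with $rq^{-j_*}\geq\ell$. Apply \eqref{halve} for $j=1,\dots,j_*$, with $\delta=rq^{-j}$ and $l=\max\{1,2^{-j}\ell\}$. We obtain $\log|P|\leq b+C_2(1+2^{-j_*}\ell^n)$ on $\D(z_0,\ell)$. Finally $2^{-j_*}\leq2(\ell/r)^\eta$ with $\eta=1/\log_2q$.
\end{proof}

\begin{prop}\label{prop-extremal}
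Let $W(r)=r+N^{1-\beta}r^\beta$. For every $C_0>0$ there is $C$ such that, for all $N\geq1$ and all complex polynomials $P$ of degree at most $N$,
\[
\log|P(z)|\leq C_0W(|z|)\ \text{ for all }z\in\Zs\qquad\Longrightarrow\qquad\log|P(1)|\leq CN^\kappa.
\]
\end{prop}
\begin{proof}
Let $\mathsf M(r)=\max_{|z|\leq r}\log^+|P(z)|$.

\emph{Step 1: large radii.} At the $N+1$ points $j\lambda_1$, $2\leq j\leq N+2$, we have $|P|\leq e^{CN}$. For $r\geq N$, Lagrange interpolation at these points gives $|P|\leq e^{CN}(Cr)^N2^N/N!\leq(Cr/N)^N$ on $\D(0,r)$. Hence
\begin{equation}\label{large}
\mathsf M(r)\leq CN^{1-\alpha}r^\alpha\qquad(r\geq N).
\end{equation}

\emph{Step 2: a critical radius.} Let $\epsilon\in\,]0,\frac12]$. It will be fixed at the end of the proof, and until then no constant depends on it. The function $X(\rho)=\sup_{r\geq\rho}r^{-\alpha}\mathsf M(r)$ is finite, continuous and nonincreasing. If $X(\rho)\leq\epsilon^n\rho^{n-\alpha}$ at $\rho=2/\epsilon$, then $\mathsf M(1)\leq2^n$ and we are done. Otherwise there is $\rho>2/\epsilon$ with
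\begin{equation}\label{critical}
X:=X(\rho)=\epsilon^n\rho^{n-\alpha}.
\end{equation}
We shall prove that
\begin{equation}\label{boot}
X\leq CN^{1-\alpha}+C\epsilon^\eta X,
\end{equation}
with $\eta$ from Proposition \ref{prop-disc}. If $\rho\geq N$ this follows from \eqref{large}, so assume $\rho<N$.

\emph{Step 3: the extreme rays.} Let $z$, with $|z|\leq N$, lie on one of the rays $\arg(-z)=\pm\theta$. Put $r=\max\{|z|,\rho\}$ and $\ell=(2Xr^\alpha)^{1/n}$. By \eqref{critical}, $(\ell/r)^n=2\epsilon^n(\rho/r)^{n-\alpha}$ and $2\leq\ell\leq r$. Each of the two rays contains an eigenvalue, of modulus at most $1$. So there is $z_0\in\Zs$ with $|z-z_0|\leq2$ and $|z_0|\leq r$. On $\D(z_0,r)$ we have $\log|P|\leq\mathsf M(2r)\leq\ell^n$. Proposition \ref{prop-disc}, with $b=C_0W(2r)\leq CN^{1-\beta}r^\beta$, gives
\begin{equation}\label{rays}
\log|P(z)|\leq CN(r/N)^\beta+C\epsilon^\eta X\rho^\alpha(r/\rho)^{\alpha'},\qquad\alpha'=\alpha-\eta\,\frac{n-\alpha}n\in\,]0,\alpha[.
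\end{equation}

\emph{Step 4: the maximum principle.} The rays cut $\D(0,N)$ into two sectors, or into one slit disc if $\theta=0$. On each sector there are harmonic functions $v_1,v_2$, continuous up to the boundary, such that
\[
(|z|/N)^\beta\leq v_1(z)\leq C(|z|/N)^\alpha,\qquad(|z|/\rho)^{\alpha'}\leq v_2(z)\leq C(|z|/\rho)^{\alpha'}.
\]
On $|\arg(-z)|<\theta$, take multiples of $\Re(-z/N)^\beta$ and $\Re(-z/\rho)^{\alpha'}$. On $|\arg z|<\pi-\theta=\pi/(2\alpha)$, take multiples of $C'\Re(z/N)^\alpha-\Re(z/N)^\beta$ and $\Re(z/\rho)^{\alpha'}$. Here $C'$ is so large that $C'\cos(\alpha\varphi)-\cos(\beta\varphi)>0$ for $|\varphi|\leq\pi/(2\alpha)$. Such a $C'$ exists because $\cos(\alpha\varphi)$ is positive inside this interval and $\cos(\beta\varphi)$ is negative at its ends.

By \eqref{rays} on the rays and \eqref{large} on $|z|=N$, the inequality
\[
\log|P|\leq CN\big((\rho/N)^\beta+v_1\big)+C\epsilon^\eta X\rho^\alpha(1+v_2)
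\]
holds on the boundary of each sector. It holds inside because $\log|P|$ is subharmonic. Thus $\mathsf M(r)\leq C(N^{1-\alpha}+\epsilon^\eta X)r^\alpha$ for $\rho\leq r\leq N$. Together with \eqref{large}, this proves \eqref{boot}.

Now fix $\epsilon$ so that $C\epsilon^\eta\leq\frac12$ in \eqref{boot}. By \eqref{critical}, $\rho^{n-\alpha}\leq CN^{1-\alpha}$. Hence $\log|P(1)|\leq\mathsf M(\rho)\leq X\rho^\alpha\leq\rho^n\leq CN^\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
\emph{Genericity.} Almost every matrix has simple spectrum. Near such a matrix, take the real eigenvalues and the real and imaginary parts of one eigenvalue from each conjugate pair. These $n$ functions define a submersion to $\R^n$. For $k\neq0$, the real or the imaginary part of $k\cdot\lambda$ is a nonzero integer linear form in them. Locally, then, $k\cdot\lambda=0$ on a null set, and $|k\cdot\lambda|<e^{-|k|}$ on a set of measure $O(e^{-|k|})$. The Borel--Cantelli lemma gives \eqref{dio} almost everywhere.

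\emph{The system.} By \eqref{dio} the eigenvalues of $J$ are simple. Choose $b\in\R^n$ such that $b^\top$ annihilates no eigenvector. Normalize the eigenvectors so that $b^\top\xi=\zeta_1+\dots+\zeta_n$, where $\zeta$ denotes the coordinates of $\xi$ in the eigenbasis. If $n\geq2$, let $v$ be a real unit vector with $b^\top v=0$. If $n=1$, take $b=1/2$ and $v=1$. Define
\[
g(s)=\frac{s^2+s^3}{1+s^2}=s^2+s^3-s^4-s^5+\cdots,\qquad H(\xi)=\xi+g(b^\top\xi)\,v.
\]
Then $H$ is an analytic diffeomorphism of $\R^n$, tangent to the identity at $0$. Indeed, for $n\geq2$ its inverse is $x-g(b^\top x)v$, and for $n=1$ we have $H'\geq1/2$ because $g'\geq-1$. Let $f$ be the vector field with flow $\psi(H(\xi),t)=H(e^{tJ}\xi)$. It has the regularity, the stability and the Jacobian claimed. By the multinomial theorem,
\[
g(b^\top\xi)=\sum_{|k|\geq2}g_k\zeta^k,\qquad|g_k|\geq1.
\]

\emph{Taylor coefficients of the error.} Let $\pi_N$ be as in \eqref{span}, and let $E>0$ be any finite upper bound for $|\psi-\pi_N|$ on $K\times[0,\infty[$. If there is none, there is nothing to prove. Let $\Lie_J$ be the Lie derivative along $J\xi$, and let $q_t(z)=\sum_{i<N}v^\top B_i(t)v\,z^i$. Then
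\[
F_t(\xi):=v^\top(\psi-\pi_N)(H(\xi),t)=(\text{linear in }\xi)+g(b^\top e^{tJ}\xi)-q_t(\Lie_J)\big[g(b^\top\xi)\big].
\]
For $|k|\geq2$, the coefficient of $\zeta^k$ in $F_t$ is $g_k\big(e^{tk\cdot\lambda}-q_t(k\cdot\lambda)\big)$. To estimate it we need a bound on $F_t$ at complex points.

By induction, $\Lie_J^i[g(b^\top\xi)]$ is a polynomial of degree at most $2i+3$ divided by $(1+(b^\top\xi)^2)^{i+1}$. So $D_tF_t$ is a polynomial of degree at most $2N+3$, where
\[
D_t(\xi)=\big(1+(b^\top\xi)^2\big)^N\big(1+(b^\top e^{tJ}\xi)^2\big).
\]
Since $e^{tJ}$ is bounded for $t\geq0$, there is $\delta>0$ such that $2^{-N-1}\leq|D_t|\leq2^{N+1}$ on the complex ball $|\xi|\leq2\delta$, for all $N$ and all $t\geq0$. We also take $\delta$ so small that $H$ maps the real points of this ball into $K$.

Write a complex point with $|\xi|\leq\delta$ as $\xi'+iy\xi''$, with $\xi',\xi''$ real, $|\xi''|=\delta$ and $0\leq y\leq|\xi|/\delta$. The function $\phi(w)=F_t(\xi'+w\xi'')$ is bounded by $E$ on $[-1,1]$. By Bernstein's lemma, a polynomial of degree $j$ bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^j$ on $\D(0,1)$. Applied to $D_tF_t$, this gives $|\phi|\leq Ee^{CN}$ on $\D(0,1)$. In the upper half-disc, the harmonic measure of the semicircle at $iy$ is $\frac4\pi\arctan y\leq2y$. The two-constants theorem thus yields
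\[
|F_t(\xi)|\leq Ee^{CN|\xi|}\qquad(\xi\in\C^n,\ |\xi|\leq\delta,\ t\geq0).
\]
Apply Cauchy's estimate on the polydisc $|\zeta_j|\leq c\min\{1,|k|/N\}$. For $z=k\cdot\lambda\in\Zs$ and $t\geq0$, we get
\begin{equation}\label{interp}
|e^{tz}-q_t(z)|\leq E\exp\big(C|k|+|k|\log^+(N/|k|)\big)\leq Ee^{CW(|z|)}.
\end{equation}

\emph{Conclusion.} Using \eqref{interp} at $N$ distinct points shows that the coefficients of $q_t$ are bounded for $t\geq0$. So
\[
P(z)=1-(1-z)\int_0^\infty e^{-t}q_t(z)\,dt
\]
is a polynomial of degree at most $N$, with $P(1)=1$. For $z\in\Zs$,
\[
|P(z)|=\Big|(1-z)\int_0^\infty e^{-t}\big(e^{tz}-q_t(z)\big)\,dt\Big|\leq Ee^{C_0W(|z|)},
\]
where $C_0$ depends only on $f$ and $K$. Proposition \ref{prop-extremal}, applied to $P/E$, gives $\log(1/E)\leq CN^\kappa$.
\end{proof}

\subsection{Discussion}

Under the assumptions of Theorem \ref{thm-upper}, an order $N=O(\log^{1/\kappa}(1/\varepsilon))$ suffices for accuracy $\varepsilon$ on $K\times[0,\infty[$. For the systems of Theorem \ref{thm-lower}, this order is also necessary. A particular system may of course do better: an exact polyflow is reproduced without error.

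For a real spectrum, $\kappa=n/(2n-1)$, which exceeds $1/2$ in every dimension. Weak damping is costly, since $\kappa\to0$ as $\theta\to\pi/2$. The linear model has $nN$ states, so $\kappa$ can be compared with the exponent $1/n$ in the Carleman bounds recalled above. For $n\geq2$, we have $\kappa>1/n$ exactly when $\theta<\frac\pi2(1-\frac1n)$. Unlike those bounds, Theorem \ref{thm-upper} needs no smallness of the initial condition, although its constants depend on $f$ and $K$.

Our convergence results concern the coefficients of Definitions \ref{def-univ} and \ref{def-adapt}. We do not prove that the projection strategies used numerically in \cite{JT} converge. Theorem \ref{thm-lower} does apply to them when they are initialized as in Definition \ref{def-pf}.

\section{Examples}

\subsection{One-dimensional systems}

\begin{example}
Consider the system $\dot x=-x^3-3x^2-2x$ simulated in \cite{JT}. With $y=x+1$ it reads $\dot y=y-y^3$. The solution $y=(1+e^{-2t})^{-1/2}$ has $R=\pi/2$ and $T=\infty$, so Theorem \ref{thm-conv}(a) enlarges the interval of convergence from $]-\pi/2,\pi/2[$ to $\R$. Here $\kappa=1$. Theorem \ref{thm-upper} gives geometric convergence, uniformly in $t\geq0$, on every compact subset of the basin $]-1,\infty[$.
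\end{example}

\begin{example}[Smoothness is not enough]\label{ex-smooth}
Let $\chi(x)=\exp(-1/x-1/\sin^2(1/x))$ if $x>0$ and $\sin(1/x)\neq0$, and let $\chi(x)=0$ otherwise. Then $\chi$ is $C^\infty$, and $0$ is globally exponentially stable for $f(x)=-x(1+\chi(x))$.

All derivatives of $\chi$ vanish at every $x<0$ and at the points $x_j=1/(j\pi)$, $j\geq1$. At these points $\Lie^i\id(x)=(-1)^ix$, so \eqref{span} gives $\pi_N(x,t)=a_N(t)x$ with one and the same function $a_N$. Fix $t>0$. Convergence at a negative $x$ forces $a_N(t)\to e^{-t}$. But
\[
\psi(x_j,t)=x_j\exp\Big(-t-\int_0^t\chi(\psi(x_j,s))\,ds\Big)<e^{-t}x_j.
\]
Hence no sequence of polyflow approximations converges to $\psi(\cdot,t)$ pointwise on a neighborhood of $0$, for any $t>0$. The conjecture of \cite{JT} is therefore false for $C^\infty$ systems. As $R=\infty$ at all these points, the main theorem of \cite{JT} must also be read with the assumption, used in its proof, that the Taylor series sums to the solution.
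\end{example}

\subsection{Planar systems}

\begin{example}
For the Lotka--Volterra system considered in \cite{JT}, trajectories with positive populations are periodic or constant, so $T=\infty$. Along them, the two-sided approximations converge on every bounded interval of time.
\end{example}

\begin{example}
At a stable planar focus, the numbers $k\cdot\lambda$, $k\in\mathbb Z^2$, form a lattice in $\C$, so \eqref{dio} always holds. The optimal worst-case exponent is $\kappa=(2\pi-4\theta)/(3\pi-4\theta)$. For the eigenvalues $-1\pm i$ it equals $1/2$.
\end{example}

\section{Conclusion}

For analytic systems, stable polyflow approximations are not confined to the Taylor radius. One explicit sequence of linear equations approximates all of them, uniformly in positive time, on compact subsets of the basin of an asymptotically stable origin. When the Jacobian is Hurwitz, adapting the eigenvalues gives the rate $\exp(-cN^\kappa)$, and this exponent is optimal in the worst case for almost every such Jacobian. We leave open the best exponent when \eqref{dio} fails, the sensitivity of our constructions to rounding errors, and the convergence of coefficients obtained by projection.

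\end{document}
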